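# Microstructure of Optimal Dielectric Boundaries in Poisson–Boltzmann Electrostatics at Small Surface Tension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equilibrium dielectric boundary of a charged system minimizes a sum of surface and Poisson–Boltzmann electrostatic energies. We ask how much interface a minimizer needs when the surface tension $\gamma$ is small. For any smooth bounded domain in $\mathbb R^3$, bounded charge density, and constant boundary potential, we prove that the minimum energy exceeds its limiting value by $O(\gamma^{2/3})$. Under either of two sets of sign conditions on the data, we prove a dichotomy. Either the minimizer has no interface for every $\gamma>0$, or the exponent $2/3$ is sharp and every minimizer has area of order $\gamma^{-1/3}$ as $\gamma\to0$. A single solve of the Poisson–Boltzmann equation without interface decides between the two. The spherical system with Gaussian charge used by Huang and Li to test the Legendre-transformed formulation is of the second kind, and for small $\gamma$ none of its minimizers is radially symmetric. The main tool is a randomized rounding of volume fractions to sets along the flow of a vector field that is only of class $H^1$.

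**Key words and phrases:** Poisson–Boltzmann theory, dielectric boundary, energy scaling law, optimal design, symmetry breaking.

## 1 Introduction

In continuum solvation models [8, 16], a dielectric boundary $\Gamma$ divides a region $\Omega\subset\mathbb R^3$ into two parts. The part $\Omega_-$ has permittivity $\varepsilon_-$ and contains no mobile ions. The part $\Omega_+$ has permittivity $\varepsilon_+$ and is an electrolyte. The Poisson–Boltzmann (PB) energy is the maximum, over potentials with $\phi=g$ on $\partial\Omega$, of

$$I_{\Gamma,\mu}[\phi]=\int_\Omega\Big[-\frac{\varepsilon_\Gamma}{2}|\nabla\phi|^2+f\phi-\chi_+B(\phi)-\frac{\mu}{2}\chi_-\phi^2\Big]dx \tag{1.1}$$

with $\mu=0$. Here $\chi_\pm$ are the characteristic functions of $\Omega_\pm$, $\varepsilon_\Gamma=\varepsilon_\pm$ in $\Omega_\pm$, $f$ is the fixed charge density, and the convex function $B$ describes the ions.

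The same energy is the minimum of the Legendre-transformed PB (LTPB) functional of electric displacements [6, 18]. Huang and Li [12] penalize the constraint in that functional, which is dual to taking $\mu>0$ in (1.1). They then propose min-min and max-min algorithms for the total energy

$$G_\gamma[\Gamma]=\gamma\,\mathrm{Area}(\Gamma)+\int_{\Omega_-}U\,dx+\max_\phi I_{\Gamma,\mu}[\phi] \tag{1.2}$$

with $U=0$. We include a smooth function $U$ to allow for pressure and van der Waals terms.

The algorithms are tested in [12] on concentric spheres, with $\varepsilon_-=80$ and $\varepsilon_+=1$. In this regime each phase has something that the other lacks: $\Omega_-$ carries the displacement cheaply, while only $\Omega_+$ can screen it. One may therefore suspect that the phases interpenetrate once the shape is left free. This raises the question studied here. *When does a minimizer of (1.2) form microstructure, and how much interface does it then have?*

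Throughout, $\Omega$ is a smooth bounded domain, $f$ is bounded, and $g$ is constant. Let $F_*=\inf G_0$. Let $\phi_0$ be the PB potential when $\Omega_-$ is empty, and put

$$\sigma_0=B(\phi_0)-\frac\mu2\phi_0^2+U-\frac{\varepsilon_--\varepsilon_+}{2}|\nabla\phi_0|^2 .$$

For lower bounds we need one of the following hypotheses:

- **(H1)** $\varepsilon_->\varepsilon_+$, $gf\ge0$ a.e., $U\ge0$, and $B(s)-\mu s^2/2+\min U>0$ for all $s\neq0$.
- **(H2)** $\varepsilon_-<\varepsilon_+$, $\mu=0$, $f>0$ a.e., and $U>0$ on $\partial\Omega$.

The first covers the tests just described. The second has the usual ordering of permittivities for a solute in water.

We obtain three results.

1. Without (H1) or (H2), $0\le\min G_\gamma-F_*\le C\gamma^{2/3}$ for $0<\gamma\le1$ (Theorem 3.2).

2. Assume (H1) or (H2). If $\sigma_0\ge0$, then $\Omega_-=\emptyset$ is the only minimizer for every $\gamma>0$. Otherwise, as $\gamma\to0$, the excess $\min G_\gamma-F_*$ is of exact order $\gamma^{2/3}$. Every minimizer then has area of exact order $\gamma^{-1/3}$, and its potential converges at the exact rate $\gamma^{1/3}$. Exchanging the minimum over $\Gamma$ with the maximum over $\phi$ lowers the value by an amount of exact order $\gamma^{2/3}$ (Theorems 4.3 and 4.4).

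3. Assume (H1), $\min\sigma_0<0$, and radial data in a ball. Then the energies of all radially symmetric configurations exceed $F_*$ by a fixed amount, so no minimizer is radial for small $\gamma$ (Theorem 4.5). This applies to the Gaussian charge in [12].

When $B=0$, $\mu=g=0$, and $U$ is constant, (1.2) is the two-conductor design problem with perimeter penalization of Ambrosio and Buttazzo [1] and Lin [17]. Its relaxation at $\gamma=0$ goes back to Céa and Malanowski [4] and Murat and Tartar [20]. Casado-Díaz [3] studied the regularity of that relaxed problem, including $H^2$ regularity of the state, and its consequences for the nonexistence of classical designs. Theorem 2.2(1) below is the PB counterpart of such results, and we claim no novelty for its method.

The exponent $2/3$ is familiar from the work of Kohn and Müller [13] and Choksi, Kohn, and Otto [5]. In optimal design, the closest results are those of Kohn and Wirth [14] and Potthoff and Wirth [22]. They treat an elastic material with voids in a box under a uniform uniaxial load, and also determine the dependence on the load. There the relaxed solution is constant and explicit, so periodic branching constructions are available. For nonconstant relaxed solutions, numerical de-homogenization methods align the material with the field; the method of [11], for instance, requires an orientation field without singularities.

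We know of no earlier sharp scaling law for general domains and sources, even in the two-conductor problem. The difficulty is that the limiting field is not explicit. It may vanish, the available estimates place it only in $H^1$, and they do not control the variation of the optimal volume fraction across field lines. Theorem 3.1 constructs near-optimal sets at this level of regularity.

In section 2, we study the energy without surface tension. In section 3, we present the rounding method and prove the upper bound. In section 4, we prove the lower bound and apply it to the spherical system. The Appendix contains the regularity estimates.

## 2 The Energy without Surface Tension

### 2.1 A review of the theory

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with $C^\infty$ boundary. Fix distinct $\varepsilon_\pm>0$, $\mu\ge0$, $g\in\mathbb R$, $f\in L^\infty(\Omega)$, and $U\in C^\infty(\overline\Omega)$. Let $B\in C^\infty(\mathbb R)$ be convex with $B(0)=B'(0)=0$. We write

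$$\kappa=\varepsilon_--\varepsilon_+,\qquad W(s)=B(s)-\frac{\mu}{2}s^2,\qquad H^1_g(\Omega)=g+H^1_0(\Omega).$$

The norms of $L^2(\Omega)$ and $H^{-1}(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_{-1}$. Positive constants $c,C$ depend only on the data, and never on $\gamma$ or on the length $\ell$ used below. We denote by $\eta_\ell$ a standard mollifier supported in the ball of radius $\ell$.

A *density* is a measurable function $\theta:\Omega\to[0,1]$, the local volume fraction of $\Omega_-$. Put $\varepsilon_\theta=\varepsilon_++\kappa\theta$ and $B_\theta(s)=B(s)-\theta W(s)$, which is convex in $s$. Define

$$L(\theta,\phi)=\int_\Omega\Big[-\frac{\varepsilon_\theta}2|\nabla\phi|^2+f\phi-B_\theta(\phi)+\theta U\Big]dx,\qquad \mathcal F[\theta]=\max_{\phi\in H^1_g(\Omega)}L(\theta,\phi).$$

The unique maximizer $\phi_\theta$ solves

$$\nabla\cdot\varepsilon_\theta\nabla\phi_\theta-B_\theta'(\phi_\theta)=-f,\qquad\text{and}\qquad \|\phi_\theta\|_{L^\infty}+\|\phi_\theta\|_{H^1}\le K. \tag{2.1}$$

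Indeed, suppose first that $B''$ is bounded. Since $sB_\theta'(s)\ge0$, Stampacchia's truncation argument gives a bound for $\|\phi_\theta\|_{L^\infty}$ independent of $\theta$ and $B$. A general $B$ can therefore be modified outside this range without changing the solution; cf. [10, 16].

For bounded $\phi$, the functional $L$ is affine in $\theta$:

$$L(\theta,\phi)=L(0,\phi)+\int_\Omega\theta\,\sigma[\phi]\,dx,\qquad \sigma[\phi]=W(\phi)+U-\frac\kappa2|\nabla\phi|^2. \tag{2.2}$$

Hence $\mathcal F$ is convex and weak-$*$ lower semicontinuous. Note that $\sigma_0=\sigma[\phi_0]$ is continuous on $\overline\Omega$, by elliptic regularity.

The following lemma compares the energies of two densities.

**Lemma 2.1.** *Let $\theta,\vartheta$ be densities, $\phi=\phi_\theta$, and $\rho=\kappa\nabla\cdot((\vartheta-\theta)\nabla\phi)+(\vartheta-\theta)W'(\phi)$. Then*

$$c\|\nabla(\phi_\vartheta-\phi)\|^2\le\mathcal F[\vartheta]-\mathcal F[\theta]-\int_\Omega(\vartheta-\theta)\sigma[\phi]\,dx\le C\|\rho\|_{-1}^2 .$$

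*Proof.* By (2.2), the middle expression is $L(\vartheta,\phi_\vartheta)-L(\vartheta,\phi)$. The first inequality is the uniform concavity of $L(\vartheta,\cdot)$. By (2.1), $\rho$ is the derivative of $L(\vartheta,\cdot)$ at $\phi$. Concavity then gives

$$L(\vartheta,\phi+\psi)-L(\vartheta,\phi)\le\rho(\psi)-c\|\nabla\psi\|^2\qquad\forall\psi\in H^1_0(\Omega),$$

and the second inequality follows. □

For a characteristic function $\vartheta$, the second inequality is the LTPB bound of [6, 12] with the trial displacement $-\varepsilon_\vartheta\nabla\phi+h$, where $\nabla\cdot h=\rho$.

From now on we write $E$ for $\Omega_-$ and $P(E)$ for its perimeter in $\mathbb R^3$. Thus (1.2) becomes

$$G_\gamma[E]=\gamma P(E)+\mathcal F[\chi_E],\qquad E\subset\Omega.$$

For $\gamma>0$, the minimum $G_{\min}(\gamma)$ is attained, by compactness in $BV$. By Lemma 2.1, $\mathcal F$ is continuous in $L^1$. The usual approximation of sets of finite perimeter [2] then shows that $G_{\min}(\gamma)$ is also the infimum over smooth closed surfaces in $\Omega$, not necessarily connected.

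### 2.2 The optimal mixture

The following theorem, proved in the Appendix, provides all the regularity that we use.

**Theorem 2.2.** (1) *There is a density $\theta_*$ such that $\phi_*:=\phi_{\theta_*}\in H^2(\Omega)$ and, with $\sigma_*=\sigma[\phi_*]$,*

$$\theta_*=0\ \text{ a.e. on }\{\sigma_*>0\},\qquad\theta_*=1\ \text{ a.e. on }\{\sigma_*<0\}. \tag{2.3}$$

(2) *There are extensions $\tilde\theta:\mathbb R^3\to[0,1]$ of $\theta_*$ and $X\in H^1(\mathbb R^3;\mathbb R^3)$ of $\nabla\phi_*$, both compactly supported, such that $\nabla\cdot(\tilde\theta X)\in L^2(\mathbb R^3)$ and*

$$\int_\Omega\big(\tilde\theta(x+y)-\theta_*(x)\big)\sigma_*(x)\,dx\le C|y|^2\qquad\forall y\in\mathbb R^3. \tag{2.4}$$

Let $\sigma_*^\pm\ge0$ be the positive and negative parts of $\sigma_*$. By (2.3), every density $\vartheta$ satisfies

$$\mathcal S[\vartheta]:=\int_\Omega(\vartheta-\theta_*)\sigma_*\,dx=\int_\Omega\big[\vartheta\sigma_*^++(1-\vartheta)\sigma_*^-\big]dx\ge0. \tag{2.5}$$

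Since $\phi_*$ is bounded and $\nabla\phi_*\in L^3$, multiplication by $W'(\phi_*)$ is bounded on $H^1_0(\Omega)$. Lemma 2.1 therefore gives

$$\mathcal F[\vartheta]-\mathcal F[\theta_*]\ge\mathcal S[\vartheta]+c\|\nabla(\phi_\vartheta-\phi_*)\|^2, \tag{2.6}$$

$$\mathcal F[\vartheta]-\mathcal F[\theta_*]\le\mathcal S[\vartheta]+C\|\vartheta-\theta_*\|_{-1}^2+C\|\nabla\cdot((\vartheta-\theta_*)\nabla\phi_*)\|_{-1}^2. \tag{2.7}$$

In particular, $\theta_*$ minimizes $\mathcal F$. A density $\vartheta$ is a minimizer if and only if $\mathcal S[\vartheta]=0$ and $\phi_\vartheta=\phi_*$. We set $F_*=\mathcal F[\theta_*]$. Theorem 3.2 shows that this equals $\inf G_0$, as in the Introduction.

## 3 A Rounding Method and the Upper Bound

### 3.1 Rounding along a Sobolev vector field

To use (2.7), we must replace $\theta_*$ by a set whose boundary is nearly tangent to the field and which carries nearly the same flux. We work in thin tubes around field lines, shortened where the field varies quickly. In each tube we replace the current function by a slab with nearly the same flux through every cross section. Overlapping tubes simply overwrite each other.

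The slab is placed at random, in order to control $\mathcal S$. Random rounding that preserves local sums is a standard idea in combinatorial optimization [9]. The neighborhoods in Step 2 below are modeled on the balls of Nagel, Stein, and Wainger [21].

We write $\langle\cdot\rangle$ for expectation, and $\theta^{(r)}(x)$ for the mean of $\theta$ over the ball of radius $r$ about $x$.

**Theorem 3.1.** *Let $X\in H^1(\mathbb R^3;\mathbb R^3)$ have compact support. Let $\theta:\mathbb R^3\to[0,1]$ be measurable with $\nabla\cdot(\theta X)\in L^2(\mathbb R^3)$. There are constants $C,C_0$ such that for each $\ell\in(0,1]$ there is a random set $E\subset\Omega$ with the following properties.*

(1) *Every realization satisfies $P(E)\le C/\ell$ and*
$$\|\chi_E-\theta\|_{-1}+\|\nabla\cdot((\chi_E-\theta)X)\|_{-1}\le C\ell.$$

(2) *Almost everywhere in $\Omega$, $\langle\chi_E\rangle\le C\theta^{(C_0\ell)}$ and $\langle1-\chi_E\rangle\le C(1-\theta^{(C_0\ell)})$.*

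*Proof.* **Step 1. Mollification.** Put $Y=\eta_\ell*X$, $u_0=\eta_\ell*\theta$, $K_\ell(x)=\ell^{-3}e^{-|x|/\ell}$, and

$$\lambda=C_1\big(1+K_\ell*(|\nabla X|+|\nabla\cdot(\theta X)|)\big),\qquad C_1\ge1.$$

This function is *slowly varying*, meaning that $\lambda(x)\le e^{|x-x'|/\ell}\lambda(x')$ for all $x,x'$. The whole construction takes place in a fixed ball containing $\Omega$ and the support of $Y$. On any fixed ball, $\lambda$ is bounded in $L^2$ uniformly in $\ell$.

By Poincaré's inequality, the mean of $|X-Y(x)|$ over the ball of radius $\ell$ about $x$ is at most $C\ell\,(K_\ell*|\nabla X|)(x)$. Moreover,

$$Y\cdot\nabla u_0=\eta_\ell*\nabla\cdot(\theta X)+\int\theta(x')\big(Y(x)-X(x')\big)\cdot\nabla\eta_\ell(x-x')\,dx'.$$

We can thus fix $C_1$ so that

$$|\nabla Y|+|\nabla\cdot Y|+|Y\cdot\nabla u_0|\le\lambda,\qquad|u_0Y-\eta_\ell*(\theta X)|\le\ell\lambda. \tag{3.1}$$

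Mollification changes an $L^2$ function by $O(\ell)$ in $H^{-1}$. Applying this to $\theta$ and to $\nabla\cdot(\theta X)$, we obtain

$$\|X-Y\|+\|u_0-\theta\|_{-1}+\|\nabla\cdot(u_0Y-\theta X)\|_{-1}\le C\ell. \tag{3.2}$$

It therefore suffices to prove (1) with $u_0,Y$ in place of $\theta,X$.

**Step 2. Flow neighborhoods.** Let $\Phi_t$ be the flow of $Y$, and let $\tau_x(t)=\int_0^t\lambda(\Phi_{t'}x)\,dt'$. Put $r_0=1/100$. If $|x'-x|\le r_0\ell$ and $|\tau_x(t)|\le r_0$, then

$$|\nabla\Phi_t(x')-I|\le\frac1{10},\qquad\frac12\le\frac{\lambda(\Phi_tx')}{\lambda(\Phi_tx)}\le2. \tag{3.3}$$

Indeed, as long as the first bound holds for all such $x'$, slow variation gives the second. Gronwall's inequality then improves the first bound to $e^{2r_0}-1<1/10$. So both persist by continuity.

Define

$$\mathcal N(x,r)=\{\Phi_tx':|x'-x|<r\ell,\ |\tau_x(t)|<r\},\qquad\delta=r_0/16,\qquad\varrho=\delta/10.$$

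These sets have two properties.

(a) *If $\mathcal N(x,2\delta)$ meets $\mathcal N(\bar x,2\delta)$, then $\bar x\in\mathcal N(x,r_0)$.*

Write a common point as $\Phi_tx'=\Phi_{\bar t}\bar x'$ and put $t'=t-\bar t$. Then $\bar x'=\Phi_{t'}x'$, and (3.3) gives
$$|\tau_{\bar x'}(-t')|=|\tau_{x'}(t')|=|\tau_{x'}(t)-\tau_{\bar x'}(\bar t)|<8\delta.$$
By (3.3) based at $x'$, we have $|\tau_x(t')|<16\delta$. By (3.3) based at $\bar x'$, we have $|\Phi_{-t'}\bar x-x'|<3\delta\ell$. This proves (a).

(b) *There is an absolute constant $N$ such that, among any $N$ points of $\mathcal N(x,r_0)$, there are two, $x_1$ and $x_2$, with $x_2\in\mathcal N(x_1,\varrho)$ and $x_1\in\mathcal N(x_2,\varrho)$.*

Write the points as $x_i=\Phi_{t_i}x_i'$. By the pigeonhole principle, two of them satisfy $|x_1'-x_2'|<\varrho\ell/2$ and $|\tau_x(t_1)-\tau_x(t_2)|<\varrho/2$. Now $x_2=\Phi_{t_2-t_1}(\Phi_{t_1}x_2')$. By (3.3), $|\Phi_{t_1}x_2'-x_1|<\varrho\ell$ and $|\tau_{x_1}(t_2-t_1)|<\varrho$. The same holds with the indices exchanged.

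**Step 3. A covering by tubes.** Let $Z=\{x\in\Omega:|Y(x)|\ge30\ell\lambda(x)\}$. Fix $x\in Z$ and rotate coordinates so that $Y(x)=se_3$ with $s>0$. Within distance $\ell$ of $x$, we have $|Y-se_3|\le e\ell\lambda(x)\le s/10$. Define

$$\Psi(y,z)=\Phi_{z/s}(x+(y,0)),\qquad y\in Q=[-\delta\ell,\delta\ell]^2,\qquad z\in J=\{z:|\tau_x(z/s)|\le\delta\}.$$

We have
$$\partial_z\Psi=\frac{Y\circ\Psi}{s}=\nabla\Phi_{z/s}(x+(y,0))\,\frac{Y(x+(y,0))}{s}.$$
Hence (3.3) gives $|\nabla\Psi-I|\le1/4$. So $\Psi$ is a uniformly bi-Lipschitz diffeomorphism of the box $Q\times J$ onto a closed tube $T_x\subset\mathcal N(x,2\delta)$.

Put $\alpha(z)=\lambda(\Psi(0,z))/s$. Then $\int_J\alpha\,dz=2\delta$, $\alpha(0)\le1/(30\ell)$, and $|\alpha'|\le2\alpha/\ell$. The Jacobian $j$ of $\Psi$ satisfies $\partial_zj=j\,(\nabla\cdot Y)/s$. Consequently,

$$\alpha\le1/\ell,\qquad|J|\ge2\delta\ell,\qquad c\le j\le C,\qquad|\partial_zj|\le C\alpha. \tag{3.4}$$

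We shall modify functions only in the tapered part of the tube,

$$V_x=\Psi\big(\{|y_1|<b(z),\ |y_2|<\delta\ell\}\big),\qquad b(z)=\ell\big(\delta-|\tau_x(z/s)|\big).$$

Note that $|b'|=\ell\alpha$ a.e.

We claim that $\mathcal N(x,\varrho)\subset V_x$. If $|x'-x|<\varrho\ell$, the bound on $Y-se_3$ shows that $x'=\Phi_{t'}(x+(y,0))$ for some $|y|<3\varrho\ell$ and $|t'|\le2\varrho\ell/s$. Thus $|\tau_{x+(y,0)}(t')|<\varrho$. If also $|\tau_x(t)|<\varrho$, then (3.3) gives first $|\tau_{x+(y,0)}(t'+t)|<3\varrho$ and then $|\tau_x(t'+t)|<6\varrho$. So $\Phi_tx'=\Psi(y,z)$ with $b(z)>4\varrho\ell>|y|$, as claimed.

Now choose points $x_i\in Z$ successively, each outside $\bigcup_{i'<i}\mathcal N(x_{i'},\varrho)$, for as long as possible. They are $\varrho\ell$-separated, so the process stops, and the sets $V_{x_i}$ then cover $Z$. By (a) and (b), each tube $T_{x_i}$ meets fewer than $N$ others. The tubes can therefore be split into $N$ families, each consisting of pairwise disjoint tubes.

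**Step 4. Rounding in the tubes.** We process one family per round and obtain functions $u_1,\dots,u_N$ with values in $[0,1]$. We maintain the following property:

> (R) There is a closed set $\Sigma$, a finite union of pieces of Lipschitz surfaces, off which the current function $u$ is locally equal to $u_0$, $0$, or $1$. Every ball of radius $r\le\ell$ contains at most $Cr^2$ of the area of $\Sigma$. The unit normal $n$ of $\Sigma$ satisfies $|Y\cdot n|\le C\ell\lambda$ a.e.

Initially $\Sigma=\emptyset$. The constants may grow in each round, which is harmless because $N$ is absolute. Put $\nu=dx+\ell\,\mathcal H^2|_\Sigma$. By (R) and (3.1), $u\in BV_{\rm loc}$ and, as measures,

$$|Y\cdot\nabla u|\le C\lambda\,\nu,\qquad\nu(\text{a ball of radius }r)\le C\ell r^2\quad(r\le\ell). \tag{3.5}$$

Consider a tube of the current family, in the coordinates $(y,z)$. Let $V(z)$ be the cross section of its tapered part $V$, and put

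$$S(z)=\int_{V(z)}j\,dy,\qquad m(z)=\int_{V(z)}uj\,dy.$$

Then $0\le m\le S\le C\ell^2$ and $|S'|\le C\alpha\ell^2$. On a subinterval of $J$ of length at most $2\ell$, the values of $\alpha$ are comparable, and the essential variation of $m$ is at most $C\alpha\ell^3$. To see this, use $s\,\partial_zu=Y\cdot\nabla u$ and (3.5) for the variation of $u$, use (3.4) for that of $j$, and use $|b'|=\ell\alpha$ for the moving edges.

Let $\zeta_k$ be the hat functions of a uniform grid $\{z_k\}$ on $J$ with mesh size between $c\ell$ and $\ell$. Define

$$a_k=\frac{\int_J\zeta_km\,dz}{\int_J\zeta_kS\,dz}\in[0,1],\qquad a=\sum_ka_k\zeta_k,\qquad\tilde m=aS.$$

The function $a_kS-m$ has zero mean with respect to $\zeta_k\,dz$. Its oscillation on the support of $\zeta_k$ is at most $C\alpha\ell^3$, so it is bounded there by $C\alpha\ell^3$. We also have

$$\tilde m-m=\sum_k\zeta_k(a_kS-m),\qquad\tilde m'=aS'+\sum_k\zeta_k'(a_kS-m).$$

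It follows that

$$|\tilde m-m|\le C\alpha\ell^3,\qquad|\tilde m'|\le C\alpha\ell^2. \tag{3.6}$$

Next let

$$H(y_1,z)=\int_{-b(z)}^{y_1}\int_{-\delta\ell}^{\delta\ell}j(y_1',y_2,z)\,dy_2\,dy_1'.$$

Across $V(z)$ this increases from $0$ to $S(z)$, with $\partial_{y_1}H\ge c\ell$ and $|\partial_zH|\le C\alpha\ell^2$. Draw $\xi$ uniformly from $[0,1)$, independently for each tube. Leave $u$ unchanged outside $V$, and replace it in $V$ by

$$\tilde u=\begin{cases}1&\text{if the fractional part of }H/S-\xi\text{ is less than }a(z),\\0&\text{otherwise.}\end{cases}$$

For every $\xi$ we have $\int_{V(z)}\tilde uj\,dy=\tilde m(z)$. At each point of $V$, the mean of $\tilde u$ over $\xi$ is $a(z)$.

We check (R). The new discontinuities lie on the faces $y_2=\pm\delta\ell$, to which $Y$ is tangent, and on five surfaces $H=p(z)$. Here $p$ is one of

$$0,\qquad S,\qquad\xi S,\qquad\min(\xi S+\tilde m,S),\qquad\max(\xi S+\tilde m-S,0).$$

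By (3.6) and (3.4), each of these five is a graph $y_1=h(z)$ with $|h'|\le C\alpha\ell\le C$. On it, $|Y\cdot n|\le Cs|h'|\le C\ell\lambda$. The tubes of one family are disjoint, and each is uniformly bi-Lipschitz to a box with all sides at least $c\ell$. So a ball of radius $\ell$ meets only boundedly many of them. Adding the new surfaces to $\Sigma$ thus preserves (R).

**Step 5. The error.** Let $\nu$ now be the measure associated with the final $\Sigma$. Take $\psi\in C_c^\infty(\Omega)$ and put $\bar\psi=\eta_\ell*\psi$. Then $|\nabla\bar\psi|\le\Lambda:=CK_\ell*|\nabla\psi|$. The function $\Lambda$ is slowly varying, and $\|\Lambda\|_{L^2(\mathbb R^3)}\le C\|\nabla\psi\|$.

Let $v=\tilde u-u$ be the change made in one tube $T$. Put $\hat\psi(z)=\bar\psi(\Psi(0,z))$, viewed as a function on $T$. Then $|\bar\psi-\hat\psi|\le C\ell\Lambda$ and $|\hat\psi'|\le C\Lambda$ on $T$. By (3.1) and (3.5), the measure $\nabla\cdot(vY)$, which is supported in $T$, is bounded by $C\lambda\nu$. Hence

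$$\Big|\int vY\cdot\nabla(\bar\psi-\hat\psi)\,dx\Big|+\Big|\int v(\bar\psi-\hat\psi)\,dx\Big|\le C\ell\int_T\lambda\Lambda\,d\nu.$$

By (3.6) and the choice of $a_k$,

$$\Big|\int vY\cdot\nabla\hat\psi\,dx\Big|=s\Big|\int_J(\tilde m-m)\hat\psi'\,dz\Big|\le C\ell\int_T\lambda\Lambda\,dx,$$

$$\Big|\int v\hat\psi\,dx\Big|=\Big|\sum_k\int_J\zeta_k(a_kS-m)\big(\hat\psi-\hat\psi(z_k)\big)dz\Big|\le C\ell\int_T\Lambda\,dx.$$

We sum over all tubes, which overlap at most $N$ times. Since $\lambda$ and $\Lambda$ are slowly varying, (3.5) allows us to replace $\nu$ by $C\,dx$ on each cube of side $\ell$. With $w=u_N-u_0$, the Cauchy–Schwarz inequality gives

$$\Big|\int wY\cdot\nabla\bar\psi\,dx\Big|+\Big|\int w\bar\psi\,dx\Big|\le C\ell\|\nabla\psi\|.$$

For $\psi-\bar\psi$ we use the Meyers–Ziemer inequality [19]. It states that if a positive measure $\nu'$ on $\mathbb R^3$ gives mass at most $Ar^2$ to every ball of radius $r$, then $\int|h|\,d\nu'\le CA\int|\nabla h|\,dx$ for all compactly supported Lipschitz functions $h$. With (3.5) and a partition of unity at scale $\ell$, this yields

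$$\int|h|\,d\nu\le C\int(|h|+\ell|\nabla h|)\,dx.$$

Take $h=\lambda(\psi-\bar\psi)$ and use $\ell|\nabla\lambda|\le\lambda$. We obtain

$$\Big|\int wY\cdot\nabla(\psi-\bar\psi)\,dx\Big|\le C\int\lambda|\psi-\bar\psi|\,d\nu\le C\int\lambda\big(|\psi-\bar\psi|+\ell|\nabla(\psi-\bar\psi)|\big)dx\le C\ell\|\nabla\psi\|.$$

Clearly also $|\int w(\psi-\bar\psi)\,dx|\le C\ell\|\nabla\psi\|$. Altogether,

$$\|u_N-u_0\|_{-1}+\|\nabla\cdot((u_N-u_0)Y)\|_{-1}\le C\ell. \tag{3.7}$$

**Step 6. The region of weak field.** The function $u_N$ takes only the values $0$ and $1$ on $Z$. Consider those cubes of a grid of size $\ell$ that meet $\Omega\setminus Z$. On them, $|Y|\le C\ell\lambda$. In each such cube, with a new independent $\xi$, replace $u_N$ by the characteristic function of the set where the fractional part of $x_1/\ell-\xi$ is less than the mean of $u_N$ over the cube. The result, restricted to $\Omega$, is a characteristic function $\chi_E$.

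This last change has zero mean on each cube, so its $H^{-1}$ norm is at most $C\ell$. Its product with $Y$ has $L^2$ norm at most $C\ell$. The set $\Sigma\cap\Omega$ and the new planar faces have total area at most $C/\ell$, and $\partial\Omega$ has finite area. With (3.2) and (3.7), this proves (1).

In each of the $N+1$ rounds, the conditional expectation of a new value is an average of old values within distance $C\ell$, with nonrandom weights. Therefore

$$\langle\chi_E(x)\rangle\le\sup_{|x'-x|\le C\ell}u_0(x')\le C\theta^{(C_0\ell)}(x).$$

The same argument applies to $1-\chi_E$. This proves (2). □

### 3.2 The upper bound

The next theorem needs only the assumptions of section 2.1.

**Theorem 3.2.** *For each $\ell\in(0,1]$ there is a set $E\subset\Omega$ with $P(E)\le C/\ell$ and $\mathcal F[\chi_E]\le F_*+C\ell^2$. Consequently,*

$$F_*\le G_{\min}(\gamma)\le F_*+C\gamma^{2/3}\qquad\text{for }0<\gamma\le1.$$

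*Proof.* Apply Theorem 3.1 to the pair $\tilde\theta,X$ of Theorem 2.2. By part (2) of Theorem 3.1, (2.5), and (2.4),

$$\langle\mathcal S[\chi_E]\rangle\le C\,\mathcal S[\tilde\theta^{(C_0\ell)}]\le C\ell^2.$$

Some realization thus has $\mathcal S[\chi_E]\le C\ell^2$. For this realization, part (1) of Theorem 3.1 and (2.7) give the first assertion. The second follows on taking $\ell=\gamma^{1/3}$. □

## 4 The Scaling Law and the Loss of Spherical Symmetry

### 4.1 Gauss's law for a single phase

We first show that if the interface is too sparse, then in the limit no flux passes from one phase to the other. The proof adapts the commutator and renormalization argument of DiPerna and Lions [7] to an oscillating sequence.

**Lemma 4.1.** *Let $\chi_k$ be characteristic functions of measurable subsets of $\Omega$, converging weakly-$*$ to $\vartheta$. Let $\ell_k\to0^+$. Suppose that*

$$\mathcal S[\chi_k]\to0,\qquad\frac{\|\nabla(\phi_{\chi_k}-\phi_*)\|}{\ell_k}\to0,\qquad t_k:=\sup_{|y|\le\ell_k}\|\chi_k(\cdot+y)-\chi_k\|_{L^1(\mathbb R^3)}\to0.$$

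*Then $\vartheta$ minimizes $\mathcal F$, and*

$$-\nabla\cdot(\varepsilon_-\vartheta\nabla\phi_*)=\vartheta(f-\mu\phi_*)\qquad\text{in }\Omega. \tag{4.1}$$

*Proof.* Passing to the limit in (2.5) and (2.1) gives $\mathcal S[\vartheta]=0$ and $\phi_\vartheta=\phi_*$. So $\vartheta$ is a minimizer.

We drop the index $k$ and write $o(1)$ for terms tending to zero in $L^1_{\rm loc}(\Omega)$. Put $X=\nabla\phi_*$, $\varepsilon=\varepsilon_\chi$, and $\bar\varepsilon=\eta_\ell*\varepsilon$. Since $t_k\to0$, we have $\bar\varepsilon-\varepsilon\to0$ boundedly and in measure. By (2.1),

$$\nabla\cdot(\varepsilon X)=B_\chi'(\phi_\chi)-f+\nabla\cdot\big(\varepsilon\nabla(\phi_*-\phi_\chi)\big).$$

The mollification of the last term has local $L^2$ norm at most $C\|\nabla(\phi_*-\phi_\chi)\|/\ell$. Hence

$$\eta_\ell*\nabla\cdot(\varepsilon X)=B_\chi'(\phi_*)-f+o(1).$$

Moreover,

$$\begin{aligned}\nabla\cdot(\bar\varepsilon X)-\eta_\ell*\nabla\cdot(\varepsilon X)={}&\bar\varepsilon\,\nabla\cdot X-\varepsilon\,\eta_\ell*\nabla\cdot X\\&+\int\big(\varepsilon(x')-\varepsilon(x)\big)\big(X(x)-X(x')\big)\cdot\nabla\eta_\ell(x-x')\,dx'.\end{aligned}$$

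The first line on the right is $o(1)$. By the Cauchy–Schwarz inequality, the integral has local $L^1$ norm at most $Ct_k^{1/2}\|\nabla X\|$. Thus $\nabla\cdot(\bar\varepsilon X)=B_\chi'(\phi_*)-f+o(1)$.

Choose a smooth function $\beta$ with $\beta(t)=0$ near $\varepsilon_+$ and $\beta(t)=t$ near $\varepsilon_-$. Then

$$\nabla\cdot(\beta(\bar\varepsilon)X)=\beta'(\bar\varepsilon)\nabla\cdot(\bar\varepsilon X)+\big(\beta(\bar\varepsilon)-\bar\varepsilon\beta'(\bar\varepsilon)\big)\nabla\cdot X.$$

The functions $\beta(\bar\varepsilon)-\varepsilon_-\chi$, $\beta'(\bar\varepsilon)-\chi$, and $\beta(\bar\varepsilon)-\bar\varepsilon\beta'(\bar\varepsilon)$ all tend to zero boundedly and in measure. The right side is therefore $\chi(\mu\phi_*-f)+o(1)$. Taking the limit in distributions gives (4.1). □

The following lemma shows that (4.1) is very restrictive.

**Lemma 4.2.** *Assume (H1) or (H2). If a minimizer $\vartheta$ of $\mathcal F$ satisfies (4.1), then $\sigma_0\ge0$.*

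*Proof.* Since $\mathcal S[\vartheta]=0$, we have $\sigma_*\le0$ a.e. on $M=\{\vartheta>0\}$ and $\sigma_*\ge0$ a.e. off $M$. If $|M|=0$, then $\phi_*=\phi_0$ and we are done.

Under (H2), $\sigma_*\ge U>0$ near $\partial\Omega$, so $\vartheta$ has compact support in $\Omega$. Integrating (4.1) gives $\int\vartheta f\,dx=0$, and hence $|M|=0$.

Assume (H1) and $|M|>0$. Then

$$\frac\kappa2|\nabla\phi_*|^2\ge W(\phi_*)+U\qquad\text{a.e. on }M. \tag{4.2}$$

Let $t_-$ and $t_+$ be the essential infimum and supremum of $\phi_*$ on $M$. Suppose that $t_+>g$ and $t_+\ne0$. Test (4.1) with $(\phi_*-t)^+\in H^1_0(\Omega)$, where $t<t_+$ is close to $t_+$. By (4.2) and (H1),

$$0<c\int_{\{\phi_*>t\}}\vartheta\,dx\le C(t_+-t)\int_{\{\phi_*>t\}}\vartheta\,dx.$$

This fails as $t\to t_+$. Hence $t_+\le g$ or $t_+=0$. In the same way, $t_-\ge g$ or $t_-=0$.

Suppose that $g\ne0$. We may write (2.1) as $-\nabla\cdot\varepsilon_\vartheta\nabla\phi_*+q\phi_*=f$ with $q$ bounded and nonnegative. Since $gf\ge0$, the weak and strong maximum principles [10, Chapter 8] give $g\phi_*>0$ on $\overline\Omega$. Thus $t_-=t_+=g$, so $\nabla\phi_*=0$ a.e. on $M$. This contradicts (4.2).

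Therefore $g=0$ and $t_-=t_+=0$. Both $\phi_*$ and $\nabla\phi_*$ then vanish a.e. on $M$. So $\phi_*$ solves (2.1) with density $0$, that is, $\phi_*=\phi_0$. Finally, $\sigma_*=U\ge0$ a.e. on $M$. □

### 4.2 The scaling law and the order of minimization and maximization

We write $a\asymp b$ if $cb\le a\le Cb$ for all sufficiently small $\gamma>0$. The following theorem answers the question of the Introduction.

**Theorem 4.3.** (1) *If $\sigma_0\ge0$, then the empty set is the only minimizer of $G_\gamma$, up to null sets, for every $\gamma>0$.*

(2) *Assume $\min\sigma_0<0$, and (H1) or (H2). Then every set $E\subset\Omega$ of finite perimeter satisfies*

$$\big(\mathcal F[\chi_E]-F_*\big)\big(1+P(E)\big)^2\ge c. \tag{4.3}$$

*Moreover, all minimizers $E_\gamma$ of $G_\gamma$ and their potentials $\phi^\gamma$ satisfy*

$$G_{\min}(\gamma)-F_*\asymp\gamma^{2/3},\qquad P(E_\gamma)\asymp\gamma^{-1/3},\qquad\|\nabla(\phi^\gamma-\phi_*)\|\asymp\gamma^{1/3}.$$

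*Proof.* (1) By (2.2), $\mathcal F[\chi_E]\ge L(\chi_E,\phi_0)\ge\mathcal F[0]$. Also $P(E)>0$ unless $|E|=0$.

(2) Put $d(E)=\|\nabla(\phi_{\chi_E}-\phi_*)\|$. We claim that, for some $c_0>0$,

$$\mathcal F[\chi_E]-F_*\le c_0\quad\Longrightarrow\quad d(E)\big(1+P(E)\big)\ge c_0. \tag{4.4}$$

If not, there are sets $E_k$ with $\mathcal F[\chi_{E_k}]\to F_*$ and $s_k:=d(E_k)(1+P(E_k))\to0$. Take

$$\ell_k=\frac{\sqrt{s_k}+1/k}{1+P(E_k)}.$$

Then $d(E_k)/\ell_k\le\sqrt{s_k}\to0$ and $t_k\le\ell_kP(E_k)\to0$. By (2.6), $\mathcal S[\chi_{E_k}]\to0$. Lemmas 4.1 and 4.2, applied to a subsequence, give $\sigma_0\ge0$. This contradiction proves (4.4).

Inequality (4.3) follows from (4.4) and (2.6). It gives

$$G_\gamma[E]-F_*\ge\gamma P(E)+c(1+P(E))^{-2}\ge c\gamma^{2/3}-\gamma.$$

Together with Theorem 3.2, this proves the first relation. Theorem 3.2 and (2.6) also give $P(E_\gamma)\le C\gamma^{-1/3}$ and $d(E_\gamma)\le C\gamma^{1/3}$. For small $\gamma$, (4.4) applies to $E_\gamma$ and turns each of these upper bounds into a lower bound for the other quantity. □

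Both algorithms of [12] aim at $G_{\min}(\gamma)$. This is a min-min value in the LTPB formulation, and a minimum of maxima in the PB formulation. Two minimizations can always be exchanged. The next theorem measures the effect of the exchange in the PB formulation. Let

$$G_{\rm maxmin}(\gamma)=\sup_{\phi\in H^1_g(\Omega)}\ \inf_{E\subset\Omega}\big[\gamma P(E)+L(\chi_E,\phi)\big].$$

**Theorem 4.4.** *We have $G_{\rm maxmin}(\gamma)=F_*+o(\gamma^{2/3})$ as $\gamma\to0$. Hence, under the assumptions of Theorem 4.3(2),*

$$G_{\min}(\gamma)-G_{\rm maxmin}(\gamma)\asymp\gamma^{2/3}.$$

*Proof.* The choice $\phi=\phi_*$ gives $G_{\rm maxmin}\ge F_*$. Let $u_0=\eta_\ell*\tilde\theta$. For any $\phi$, take $E=\{u_0>t\}\cap\Omega$ and average over $t\in(0,1)$. The coarea formula gives

$$G_{\rm maxmin}(\gamma)\le\gamma\|\nabla u_0\|_{L^1}+\gamma P(\Omega)+\mathcal F[u_0].$$

By (2.4), (2.7), and (3.2), $\mathcal F[u_0]\le F_*+C\ell^2$. Continuity of translations in $L^1$ gives $\ell\|\nabla u_0\|_{L^1}\to0$ as $\ell\to0$. Now take $\ell=a\gamma^{1/3}$, let $\gamma\to0$, and then let $a\to0$. □

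### 4.3 The model spherical system

By (2.6), the PB unknown $\phi$ converges strongly along every minimizing sequence for $\mathcal F$. The following theorem shows that the LTPB unknown $D_E=-\varepsilon_{\chi_E}\nabla\phi_{\chi_E}$ behaves differently, and that this forces a loss of symmetry.

**Theorem 4.5.** *Assume (H1) and $\min\sigma_0<0$.*

(1) *If $E_k\subset\Omega$ are measurable and $\mathcal F[\chi_{E_k}]\to F_*$, then no subsequence of $D_{E_k}$ converges in $L^2$.*

(2) *Let $\Omega$ be a ball and let $f$ and $U$ be radial. There is $c>0$ such that $\mathcal F[\chi_E]\ge F_*+c$ for every radially symmetric measurable set $E$. For small $\gamma$, no minimizer of $G_\gamma$ is radially symmetric.*

*Proof.* (1) Suppose that, along a subsequence, $D_{E_k}$ converges in $L^2$ and $\chi_{E_k}$ converges weakly-$*$ to $\vartheta$. Then $\vartheta$ minimizes $\mathcal F$. By (2.6), $\chi_{E_k}\nabla\phi_*$ converges in $L^2$. So $\vartheta\in\{0,1\}$ a.e. on $\{\nabla\phi_*\ne0\}$.

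On the set $\{\vartheta>0,\ \nabla\phi_*=0\}$ we have $W(\phi_*)+U=\sigma_*\le0$. By (H1), $\phi_*=0$ and $\sigma_*=0$ a.e. there. Replacing $\vartheta$ by $0$ on this set changes neither (2.1) nor $\mathcal S$. We thus obtain a characteristic function $\chi$ with $\phi_\chi=\phi_*$ and $\mathcal S[\chi]=0$. Lemma 4.1 applies to the constant sequence $\chi$ with any $\ell_k\to0^+$. Lemma 4.2 then gives $\sigma_0\ge0$, a contradiction.

(2) Center the ball at the origin and let $r=|x|$. For radial $E$, uniqueness gives $D_E=p(r)x/r$. By (2.1), $|\nabla\cdot D_E|\le C$. Gauss's law gives $|p|\le Cr$, and then $|p'|\le C$. These fields form a precompact family in $L^2$, so the first claim follows from (1). The second follows from the first and Theorem 3.2. □

We finally apply these results to the two boundary-relaxation tests in [12, section 4.3]. There $\Omega$ is the unit ball, $\varepsilon_-=80$, $\varepsilon_+=1$, $g=1$, $B(s)=s^2/2$, $U=0$, and $0\le\mu<1$. Hypothesis (H1) holds for both charge densities.

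For $f=1$ we have $\phi_0=1$ and $\sigma_0=(1-\mu)/2>0$. The global minimizer is therefore empty for every $\gamma>0$, with energy $2\pi/3$. This confirms, among all shapes, the value $2.0944$ and the vanishing radius computed in [12].

For $f=(1000/\sqrt{2\pi})e^{-50r^2}$ we have $\min\sigma_0<0$. Otherwise $|\nabla\phi_0|\le\phi_0/\sqrt{79}$, and the boundary value $g=1$ would give $\phi_0<2$ and $|\nabla\phi_0|<1$. By Gauss's law, the mean of $f-\phi_0$ over $\{r<1/10\}$ would then be at most $30$, although $f>200$ there.

For this charge density the optimal area thus grows like $\gamma^{-1/3}$, and the error made by restricting to spheres does not vanish as $\gamma\to0$. These statements are asymptotic. They do not decide whether the sphere is optimal at the value $\gamma=1$ used in [12]. We also leave open whether $\gamma^{-2/3}(G_{\min}(\gamma)-F_*)$ has a limit.

## Appendix

*Proof of Theorem 2.2.* (1) For $\delta\in(0,1)$, let $M_\delta$ be a smooth convex function with $M_\delta(t)=\max(t,0)$ for $|t|\ge\delta$. Let $f_\delta\in C^\infty(\overline\Omega)$ converge to $f$ in $L^2$, with $\|f_\delta\|_{L^\infty}\le\|f\|_{L^\infty}$. As in section 2.1, we may assume that $B''$ is bounded. Minimize

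$$\int_\Omega\Big[\frac{\varepsilon_+}2|\nabla\phi|^2+B(\phi)+M_\delta(-\sigma[\phi])-f_\delta\phi\Big]dx$$

over $H^1_g(\Omega)$. Since $M_\delta$ is a supremum of affine functions with slopes in $[0,1]$, this functional is convex and coercive. Its minimizer $\phi=\phi^{(\delta)}$ satisfies (2.1) with source $f_\delta$ and density $\theta=\theta_\delta=M_\delta'(-\sigma[\phi])$. In particular, it is bounded in $L^\infty\cap H^1$ uniformly in $\delta$.

The derivative of the flux $V=\varepsilon_\theta\nabla\phi$ with respect to $\nabla\phi$ is

$$\varepsilon_\theta I+\kappa^2M_\delta''(-\sigma[\phi])\,\nabla\phi\otimes\nabla\phi .$$

For $|\phi|\le K$, the factor $M_\delta''$ vanishes when $|\nabla\phi|$ is large. For fixed $\delta$, the equation is thus smooth and uniformly elliptic, and the derivatives of the flux in $x$ and $\phi$ are bounded. Bounded weak solutions of such quasilinear equations, with smooth boundary data on a smooth domain, belong to $C^\infty(\overline\Omega)$ [15, Chapter 4].

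Since $\phi$ is constant on $\partial\Omega$, two integrations by parts give

$$\int_\Omega(\nabla\cdot V)\Delta\phi\,dx=\int_\Omega\sum_{i,k}\partial_kV_i\,\partial_{ik}\phi\,dx+\int_{\partial\Omega}\varepsilon_\theta\,\mathsf H\,|\partial_n\phi|^2dS,$$

where $\mathsf H$ is the sum of the principal curvatures of $\partial\Omega$. Put $w=W(\phi)+U$. Since $\frac\kappa2|\nabla\phi|^2=w-\sigma[\phi]$ and $\nabla\theta=-M_\delta''\nabla\sigma[\phi]$, we have

$$\sum_{i,k}\partial_kV_i\,\partial_{ik}\phi=\varepsilon_\theta|\nabla^2\phi|^2+M_\delta''\,|\nabla\sigma[\phi]|^2+\nabla\theta\cdot\nabla w.$$

Drop the middle term and integrate the last one by parts. Using $0\le\theta\le1$, $|\nabla\cdot V|\le C$, and $|\Delta w|\le C(1+|\nabla\phi|^2+|\Delta\phi|)$, we obtain

$$\|\nabla^2\phi\|^2\le C\big(1+\|\nabla^2\phi\|+\|\nabla\phi\|^2_{L^2(\partial\Omega)}\big).$$

The trace inequality bounds the last term by $C\|\nabla\phi\|\,\|\nabla\phi\|_{H^1}$. Hence $\phi^{(\delta)}$ is bounded in $H^2(\Omega)$ uniformly in $\delta$.

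Along a sequence $\delta\to0$, we have $\phi^{(\delta)}\to\phi_*$ weakly in $H^2$, strongly in $H^1$, and uniformly, while $\theta_\delta\to\theta_*$ weakly-$*$. Equation (2.1) passes to the limit. Also $\sigma[\phi^{(\delta)}]\to\sigma_*$ in $L^1$, and

$$\theta_\delta\,\sigma[\phi^{(\delta)}]^++(1-\theta_\delta)\,\sigma[\phi^{(\delta)}]^-\le\delta .$$

Integrating and passing to the limit proves (2.3).

(2) Let $R$ be the reflection along normals that maps a thin exterior collar $O$ of $\partial\Omega$ into $\Omega$. Let $\omega\ge0$ be a smooth cutoff, equal to $1$ near $\overline\Omega$ and compactly supported in $\overline\Omega\cup O$. In $\Omega$, put

$$\tilde\theta=\theta_*,\qquad\varphi=\phi_*-g,\qquad A=I,\qquad w=W(\phi_*)+U.$$

In $O$, with $\tilde\omega=\omega|\det\nabla R|$, put

$$\tilde\theta=\theta_*\circ R,\qquad\varphi=-(\phi_*-g)\circ R,\qquad A=\tilde\omega\,(\nabla R)^{-1}(\nabla R)^{-T},\qquad w=\tilde\omega\,(W(\phi_*)+U)\circ R.$$

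Extend $\tilde\theta$, $A$, and $w$ by zero. The traces of $\varphi$ and $\nabla\varphi$ match on $\partial\Omega$. After cutting off $\varphi$ outside the support of $\omega$, we have $\varphi\in H^2(\mathbb R^3)$.

On $\partial\Omega$ the matrix $\nabla R$ is orthogonal. Thus $A$ is Lipschitz, and smooth up to $\partial\Omega$ from each side. Likewise $w$ is continuous and of class $H^2$ on each side, so $\nabla w\in BV(\mathbb R^3)$.

Let $X=A\nabla\varphi\in H^1(\mathbb R^3;\mathbb R^3)$. In $\Omega$,

$$\kappa\nabla\cdot(\theta_*\nabla\phi_*)=B'_{\theta_*}(\phi_*)-f-\varepsilon_+\Delta\phi_*\in L^2(\Omega).$$

In $O$, the field $\tilde\theta X$ is $-\omega$ times the Piola transform $|\det\nabla R|(\nabla R)^{-1}(\theta_*\nabla\phi_*)\circ R$. Its divergence is therefore in $L^2(O)$. For a test function $\zeta$ supported near $\partial\Omega$, a change of variables gives

$$\int_{\mathbb R^3}\tilde\theta X\cdot\nabla\zeta\,dx=\int_\Omega\theta_*\nabla\phi_*\cdot\nabla(\zeta-\zeta\circ R^{-1})\,dx.$$

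Since $\zeta-\zeta\circ R^{-1}$ vanishes on $\partial\Omega$, the right side is at most $C\|\zeta\|_{L^2}$ in absolute value. Hence $\nabla\cdot(\tilde\theta X)\in L^2(\mathbb R^3)$.

Put $p=\nabla\varphi$, $q=\frac12Ap\cdot p$, and $\tilde\sigma=w-\kappa q$. Then $\tilde\sigma$ equals $\sigma_*$ in $\Omega$, equals $\tilde\omega\,\sigma_*\circ R$ in $O$, and vanishes elsewhere. By (2.3), $(\tilde\theta(x\pm y)-\tilde\theta(x))\tilde\sigma(x)\ge0$ a.e. in $\mathbb R^3$. Write

$$\delta_\pm v=v(\cdot\pm y)-v,\qquad\Delta_yv=\delta_+v+\delta_-v.$$

The left side of (2.4) is then at most

$$\int_{\mathbb R^3}(\Delta_y\tilde\theta)\,\tilde\sigma\,dx=\int_{\mathbb R^3}\tilde\theta\,(\Delta_yw-\kappa\Delta_yq)\,dx.$$

It suffices to bound this for small $|y|$. Since $\nabla w\in BV$, we have $\|\Delta_yw\|_{L^1}\le C|y|^2$. Expanding $q$ gives

$$\big|\Delta_yq-X\cdot\nabla\Delta_y\varphi\big|\le|\Delta_yA|\,|p|^2+C\big(|y|^2|p|^2+|\delta_+p|^2+|\delta_-p|^2\big).$$

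We have $|\Delta_yA|\le C|y|^2$ except within distance $|y|$ of $\partial\Omega$, where $|\Delta_yA|\le C|y|$. The integral of $|p|^2$ over that layer is at most $C|y|$, by the trace theorem. Since $p\in H^1$, the right side has integral at most $C|y|^2$. Finally,

$$\Big|\int_{\mathbb R^3}\tilde\theta X\cdot\nabla\Delta_y\varphi\,dx\Big|\le\|\nabla\cdot(\tilde\theta X)\|_{L^2(\mathbb R^3)}\|\Delta_y\varphi\|_{L^2(\mathbb R^3)}\le C|y|^2 .$$

This proves (2.4). □
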